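# Learning Local Lindbladians Can Be Superexponentially Hard in the Minimum Evolution Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols that learn a Lindbladian from its dynamics rely on short evolutions. If every evolution must last at least $t_0$, and each qubit takes part in boundedly many bounded interactions, one might expect the cost to grow exponentially in $t_0$. We show that the worst-case cost is superexponential, already in one dimension. For every $t_0\ge100$ we construct two Lindbladians on a chain of $O(t_0)$ qubits, with coefficients at most one and terms on at most three adjacent qubits, that differ by one single-qubit term of unit strength. Distinguishing them takes $\exp(\Omega(t_0^2))$ queries, even with ancillas, adaptivity and quantum memory. The cause is a qubit that is coupled to the chain through one bounded term, yet dephases at a late-time rate proportional to the chain length, from every initial state. For the family of $n$-qubit Lindbladians with the same Pauli terms and arbitrary bounded coefficients, we give a matching protocol that uses product states and Pauli measurements. At fixed accuracy, that family costs $\exp(\Theta(t_0\min\{n,t_0\}))$ queries, up to a factor $\log n$.

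## I. Introduction

The generator of an open quantum system can be reconstructed from the initial slopes of Pauli expectation values [1–3]. Ivashkov *et al.* [3] showed how to do this for any $M$-sparse Lindbladian without knowing which terms are present. Later work improved the query complexity and weakened the assumptions [4, 5]. All of these protocols need short evolutions. Following Ref. [3], we call the shortest available evolution time $t_0$ the *time resolution*.

Ref. [3] also proved that short evolutions are necessary. Its protocol uses times of order $1/M$, up to logarithms, and for any fixed $\theta>0$ a resolution $t_0=M^{-1+\theta}$ can force $\exp(\Omega(n))$ queries. The hard instances contain all Pauli noise terms of a fixed weight. Every qubit is hit by polynomially many terms, and this is why the signal disappears quickly. For local Lindbladians of bounded degree, the resolution can instead be chosen independently of the system size [6–9], although it must still be small compared with the inverse local strength. Ref. [3] closes by asking for protocols with longer minimum evolution times. For Hamiltonians, such protocols exist in several regimes when coherent control is available [10].

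This raises a quantitative question: how much does locality limit the price of a long minimum evolution time? A single dephasing qubit shows that the price can be $e^{\Omega(t_0)}$. It is tempting to think that nothing worse can happen, since bounded couplings should remove information from a qubit at a bounded rate. The lower bounds of Refs. [5–8] concern accuracy, degree and system size. We know of no earlier lower bound that grows faster than exponentially in $t_0$ for finite-range Lindbladians with bounded coefficients.

We show that the bounded-rate intuition is false. Write
$$
\mathcal L(\rho)=-i\sum_i h_i[P_i,\rho]+\sum_{i,j}a_{ij}\Big(P_i\rho P_j-\tfrac12\{P_jP_i,\rho\}\Big),\qquad |h_i|,|a_{ij}|\le1, \tag{1}
$$
where the $P_i$ are nonidentity Pauli strings. We construct a chain of this form in which a *probe* qubit controls one hopping term. After a delay proportional to the chain length $n$, the coherence of the probe is at most $e^{-\Omega(nt)}$, for every initial state and every final measurement. Taking $n\propto t_0$ hides the probe's own parameters behind a factor $e^{-\Omega(t_0^2)}$.

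The construction draws on three earlier ideas.

- Averin and Sukhorukov [11] computed the dephasing of a qubit by a quantum point contact. Their rate diverges when the qubit switches the contact between perfect transmission and perfect reflection. That calculation assumes ideal leads in a stationary state.
- Gaussian decay is known for particular correlation functions and initial states of the XX chain [12, 13].
- Our hopping amplitudes are those of the perfect-state-transfer chain [14]. Our damping profile places that chain at the high-order exceptional point of Ref. [15]. See Ref. [16] for exceptional points of fermionic Lindbladians.

A learning lower bound needs more than these results provide. The learner may prepare and measure the leads as well as the probe, and closed dynamics never erases information. Our contribution is a finite local Lindbladian for which the decay holds in diamond norm, together with a proof that the Gaussian exponent is tight for its Pauli structure.

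## II. Overview of Results

Each nonzero summand of Eq. (1) is a *component*. As in Ref. [3], $M$ bounds the number of components and $\eta$ is a lower bound on the modulus of the nonzero coefficients. The degree $\mathfrak d$ is the largest number of other components whose supports meet the support of a given one.

**Problem 1 (Learning at time resolution $t_0$).** Given queries to $e^{t\mathcal L}$ with $t\ge t_0$, estimate every coefficient of $\mathcal L$ to accuracy $\varepsilon$, with success probability at least $2/3$. In *structure learning*, the task is instead to decide which coefficients are nonzero.

Our lower bounds allow arbitrary ancillas, quantum memory and adaptive operations between queries. Our upper bounds use only product Pauli eigenstates and single-qubit Pauli measurements.

**Superexponential lower bound.** The main result concerns a single unknown bit of the structure. It is proved as Theorem 2.

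**Result 1 (Hard instances on a chain).** For every $t_0\ge100$ there is a Lindbladian on a chain of at most $t_0/25+1$ qubits such that deciding whether a unit-strength dephasing term on the central qubit has been added to it requires
$$
N\ge\tfrac1{36}\,e^{t_0^2/400}
$$
queries. In both cases all components act within three adjacent qubits, $\mathfrak d\le16$, and $\eta=\Omega(1/t_0)$. The same holds for a unit-strength Hamiltonian field on the central qubit.

Hence a protocol that learns all such $n$-qubit chains with $\mathrm{poly}(n)$ queries needs $t_0=O(\sqrt{\log n})$. The single-qubit example only forces $t_0=O(\log n)$. At $t_0=\sqrt n$, the cost is already $2^{\Omega(n)}$.

**Optimality of the exponent.** Let $\mathfrak F_n$ be the family of $n$-qubit Lindbladians that use the Pauli components of our chain, with arbitrary admissible coefficients (Definition 2). Theorems 2 and 3 determine the cost of learning this family.

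**Result 2 (Tight dependence on $t_0$).** There is an absolute constant $C$ such that, for $t_0\ge100$ and $\varepsilon\le1/6$, the optimal number $N^*$ of queries for Problem 1 on $\mathfrak F_n$ satisfies
$$
\frac{e^{\,t_0\min\{n,t_0\}/400}}{162\,\varepsilon^2}\ \le\ N^*\ \le\ \frac{e^{\,Ct_0\min\{n,t_0\}}}{\varepsilon^{C}}\,\log n .
$$

The Gaussian factor therefore multiplies the known $\Omega(\varepsilon^{-2})$ lower bound [6]. We have not matched the power of $\varepsilon$ in the upper bound.

**General sparsity and degree.** Theorems 2 and 4 interpolate between chains and the high-degree setting of Ref. [3].

**Result 3 (Sparse Lindbladians).** Let $M\ge13$, $\mathfrak d\ge16$ and $t_0>0$. Consider $M$-sparse Lindbladians of degree at most $\mathfrak d$ on at most $M$ qubits, with $\eta=1/M$. The optimal number of queries for structure learning satisfies
$$
\tfrac1{36}\exp\big(\Omega(t_0\min\{M,\mathfrak d(1+t_0)\})\big)\ \le\ N^*\ \le\ \mathrm{poly}(M)\exp\big(O(Mt_0)\big).
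$$

The two exponents match once $\mathfrak d(1+t_0)\ge M$. In that regime, a degree promise improves the exponent by at most a constant factor. With no degree promise, polynomial cost is possible exactly when $t_0=O(\log M/M)$. This sharpens the threshold $M^{-1+\theta}$ of Ref. [3].

## III. A detector that cannot be stalled

Place $2m$ fermionic sites at $x=\pm\frac12,\dots,\pm(m-\frac12)$. Particles are injected on the left half and removed on the right half, at rate $2|x|/m$. The bond at position $k$ has hopping amplitude $\frac12\sqrt{1-k^2/m^2}$. The central bond is switched on when the probe is in $|1\rangle$ and off when it is in $|0\rangle$. One extra qubit per site makes the jump operators local on qubits.

The environment learns the state of the probe by counting jumps. If the bond is off, the left half fills and the right half empties. Whatever the initial state, there are at most $2m$ jumps. If the bond is on, a current flows and the jumps continue. Probe coherence survives only on those records in which the conducting chain also produces at most $2m$ jumps.

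In a classical chain with bounded rates, the central bond can stay idle with probability $e^{-O(t)}$. The quantum chain behaves differently. Between jumps it evolves under
$$
G_1=-\frac m2-\frac1m\,(iJ_1+J_3), \tag{2}
$$
where $J_1$ and $J_3$ are two components of an angular momentum. The operator $iJ_1+J_3$ is nilpotent, so *every* many-body eigenvalue of $G_1$ equals $-m/2$. With the central bond off, the corresponding generator has a zero eigenvalue. A perturbation of norm $1/2$ has thus moved the slowest decay rate from $0$ to $m/2$.

Eigenvalues alone do not give a norm bound, because $G_1$ is far from normal. In Appendix B we compute $\|e^{tG_1}\|$ exactly and bound the effect of up to $2m$ jumps. The result is
$$
\Pr[\text{at most }2m\text{ jumps by time }t\mid\text{bond on}]\le e^{-mt/2}\qquad(t\ge100m), \tag{3}
$$
for every initial state. A field or a dephasing term on the probe acts only on its coherence. It can therefore be detected only through these rare records, and $m=\lfloor t_0/100\rfloor$ gives Result 1.

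## IV. Optimality of the Gaussian exponent

For the upper bounds we extrapolate expectation values backwards from times $t\ge t_0$. Suppose the $r$-th derivative of a signal is bounded by $\Lambda_r^{\,r}$. Then $r$ nodes suffice once $r\ge8\Lambda_rt_0$, and statistical errors are amplified by at most $8^r$. For an $M$-sparse generator one can take $\Lambda_r=2M$, which gives the cost $e^{O(Mt_0)}$.

The size-independent derivative bound of Ref. [3] has $\Lambda_r=O(r)$, which is too large for this argument. On $\mathfrak F_n$ we improve it to $\Lambda_r=O(\sqrt r)$ using the exclusion principle. Repeated application of $\mathcal L^\dagger$ to a local observable creates Majorana operators only near the observable and near the probe. Elsewhere, each step moves at most one of them, by at most one site. Making room for $s$ of them takes $\Omega(s^2)$ steps, so after $r$ steps only $O(\sqrt r)$ components can act. Hence $r=O(t_0^2)$ nodes suffice at fixed accuracy, for any chain length.

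## V. Conclusion and Outlook

Bounded local couplings do not bound the rate at which a qubit loses its coherence to the environment. As a consequence, no protocol can learn all finite-range Lindbladians with an overhead $e^{O(t_0)}\mathrm{poly}(n)$. This remains true when the only noise is single-qubit amplitude damping (Remark 2).

Our instances are worst-case constructions. Their couplings are tuned to $t_0$, and we have not optimized the constants. The Gaussian upper bound uses the fermionic structure of $\mathfrak F_n$. We do not know whether general bounded-degree Lindbladians with $n\gg t_0$ can be harder still. It would also be interesting to know whether all local observables, rather than the coherence of one qubit, can be made to relax at an unbounded rate.

## Appendix A: Notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. We set $\sigma^-=|0\rangle\langle1|=(X+iY)/2$ and $\sigma^+=(\sigma^-)^\dagger$.

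**The chain.** For $m\ge1$, place $n=4m+1$ qubits at the positions $-m,-m+\frac12,\dots,m$. Half-odd-integer positions $x$ are *sites*, and integer positions $k$ are *links*. Link $0$ is the probe, and the other qubits form the *detector*. The outer link of site $x$ is $\bar x=x+\frac12\operatorname{sgn}x$.

**Fermions.** For a position $y\ne0$, let $S_y=\prod_{y'<y,\ y'\neq0}Z_{y'}$ and define the Majorana operators
$$
w_{y,1}=S_yX_y,\qquad w_{y,2}=S_yY_y .
$$
They anticommute pairwise and commute with all probe operators. For a site $x$, put $c_x=S_x\sigma_x^-$. Put $g_x=w_{\bar x,1}$ if $x>0$ and $g_x=w_{\bar x,2}$ if $x<0$. Each $g_x$ is a unitary that commutes with every bilinear $c_y^\dagger c_z$. The use of auxiliary Majorana operators to cancel Jordan–Wigner strings is in the spirit of Ref. [17].

**Definition 1 (Query model).** An $N$-query protocol at time resolution $t_0$ holds the system and an arbitrary ancilla. It alternates known quantum operations with at most $N$ applications of $e^{t\mathcal L}$. Each time $t\ge t_0$ may depend on earlier outcomes.

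## Appendix B: The detector

### 1. Construction of $\mathcal L_m$

Let $F_k=Z_k$ for $k\ne0$, and let $F_0=|1\rangle\langle1|$ on the probe. The Lindbladian $\mathcal L_m$ has the Hamiltonian
$$
H=\frac14\sum_{|k|<m}\sqrt{1-k^2/m^2}\,\big(X_{k-1/2}X_{k+1/2}+Y_{k-1/2}Y_{k+1/2}\big)F_k \tag{B1}
$$
and one jump operator per site,
$$
L_x=\sqrt{\gamma_x}\,\sigma_x^-X_{\bar x}\quad(x>0),\qquad L_x=\sqrt{\gamma_x}\,\sigma_x^+X_{\bar x}\quad(x<0),\qquad \gamma_x=\frac{2|x|}m. \tag{B2}
$$

The Hamiltonian has two Pauli components on each bond $k\ne0$ and four on the central bond. Each jump operator gives four components of modulus $\gamma_x/4$. So $\mathcal L_m$ has $12m$ components. Each acts within three adjacent qubits and has a coefficient of modulus between $1/(8m)$ and $1/2$.

The identities $Z\sigma^-=\sigma^-$ and $YZ=iX$ give
$$
L_x=\sqrt{\gamma_x}\,g_xc_x\quad(x>0),\qquad L_x=-i\sqrt{\gamma_x}\,g_xc_x^\dagger\quad(x<0). \tag{B3}
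$$
They also give $c_{k+1/2}^\dagger c_{k-1/2}=\sigma^-_{k-1/2}Z_k\sigma^+_{k+1/2}$ for $k\neq0$, and the same identity without $Z_k$ for $k=0$.

Write $H=\sum_b|b\rangle\langle b|\otimes H_b$, where $b\in\{0,1\}$ is the state of the probe. Define
$$
J_+=\sum_{|k|<m}\sqrt{m^2-k^2}\;c_{k+1/2}^\dagger c_{k-1/2},\qquad J_3=\sum_xx\,c_x^\dagger c_x,
$$
and write $J_+=J_1+iJ_2$ with $J_1,J_2$ Hermitian. These operators are the second quantizations of the standard matrices of spin $m-\frac12$. They therefore satisfy the angular momentum commutation relations. Since $\sum_{x>0}x=m^2/2$, we have
$$
\|J_3\|=\frac{m^2}2,\qquad H_1=\frac{J_1}m,\qquad \frac12\sum_xL_x^\dagger L_x=\frac{J_3}m+\frac m2,\qquad \sum_x\gamma_x=2m. \tag{B4}
$$
The no-jump generators are $G_b=-iH_b-\frac12\sum_xL_x^\dagger L_x$. Equation (B4) gives Eq. (2).

### 2. Jump records

A record $\omega$ of length $j$ consists of times $0<t_1<\dots<t_j<t$ and sites $x_1,\dots,x_j$. We write $\int d\omega$ for the sum over $j\geq0$ and over the sites, together with the integral over the times. Set
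$$
A_b(\omega)=e^{(t-t_j)G_b}L_{x_j}e^{(t_j-t_{j-1})G_b}\cdots L_{x_1}e^{t_1G_b}.
$$
By the Dyson expansion, $e^{t\mathcal L_m}$ has the Kraus operators $\sum_b|b\rangle\langle b|\otimes A_b(\omega)$. Equivalently, it has the Stinespring isometry
$$
\sum_b|b\rangle\langle b|\otimes V_b,\qquad (V_b\psi)(\omega)=A_b(\omega)\psi,
$$
whose environment is the space of square-integrable functions of $\omega$. Let $\Pi$ be the environment projector onto records of length at most $2m$.

**Theorem 1 (Separation of jump records).** For every $t$ we have $\Pi V_0=V_0$. For $t\ge100m$ we have $\|\Pi V_1\|^2\le e^{-mt/2}$.

The proof rests on one exact norm.

**Lemma 1.** Let $K_1,K_2,K_3$ be Hermitian matrices that satisfy the angular momentum commutation relations. For real $\theta$,
$$
\big\|e^{\theta(iK_1+K_3)}\big\|=\exp\big(2\|K_3\|\operatorname{arsinh}(|\theta|/2)\big).
$$

*Proof.* The assignment $(X,Y,Z)/2\mapsto(K_1,K_2,K_3)$ integrates to a representation of $SL(2,\mathbb C)$ that is unitary on $SU(2)$. Since $(iX+Z)^2=0$, the operator in question represents
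$$
R=I+\tfrac\theta2(iX+Z).
$$
This matrix has determinant one, so its singular values are $e^{\pm\alpha}$ for some $\alpha\geq0$. From $2\cosh2\alpha=\operatorname{tr}R^\dagger R=2+\theta^2$ we get $\sinh\alpha=|\theta|/2$. Write $R=Ue^{\alpha Z}U'$ with $U,U'\in SU(2)$. The image of $R$ then has norm $\|e^{2\alpha K_3}\|$. This equals $e^{2\alpha\|K_3\|}$, because the spectrum of $K_3$ is symmetric about zero. ∎

*Proof of Theorem 1.* **Bond off.** Consider the excitation number
$$
\nu=\sum_{x>0}c_x^\dagger c_x+\sum_{x<0}c_xc_x^\dagger,
$$
whose spectrum is $\{0,\dots,2m\}$. It commutes with $G_0$, because $H_0$ has no hopping across the centre. Each $L_x$ lowers it by one. Hence $A_0(\omega)=0$ whenever $j>2m$.

**Bond on.** Put $u=t/(2m)$ and $\alpha=\operatorname{arsinh}u$. Equations (2) and (B4) and Lemma 1 give
$$
\|e^{tG_1}\|=e^{-m^2(u-\alpha)}. \tag{B5}
$$
Move all of the no-jump evolution to the right:
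$$
A_1(\omega)=\widetilde L_j\cdots\widetilde L_1\,e^{tG_1},\qquad \widetilde L_i=e^{(t-t_i)G_1}L_{x_i}e^{-(t-t_i)G_1}.
$$
Write $G_1=-\frac m2+\sum_{x,y}B_{xy}c_x^\dagger c_y$. Then $G_1$ commutes with each $g_x$, and
$$
e^{sG_1}c_x^\dagger e^{-sG_1}=\sum_y(e^{sB})_{yx}\,c_y^\dagger,\qquad e^{sG_1}c_xe^{-sG_1}=\sum_y(e^{-sB})_{xy}\,c_y .
$$
The canonical anticommutation relations imply $\|\sum_yv_yc_y\|=\|v\|_2$. Lemma 1, now applied to spin $m-\frac12$, gives $\|e^{\pm sB}\|\le e^{(2m-1)\alpha}$ for $0\le s\le t$. By Eq. (B3),
$$
\|\widetilde L_i\|\le\sqrt{\gamma_{x_i}}\;e^{(2m-1)\alpha}. \tag{B6}
$$

The ordered times of a record of length $j$ fill a volume $t^j/j!$. Combining Eqs. (B4)–(B6),
$$
\begin{aligned}
\|\Pi V_1\|^2&\le\int_{j\le2m}\|A_1(\omega)\|^2\,d\omega\\
&\le e^{-2m^2(u-\alpha)}\sum_{j=0}^{2m}\frac{(2mt)^j}{j!}\,e^{(4m-2)j\alpha}\\
&\le e^{-2m^2(u-\alpha)}\,e^{8m^2\alpha}\exp\big(2mt\,e^{-2\alpha}\big).
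\end{aligned}
$$
We have $2mt=4m^2u$ and $e^{2\alpha}=(u+\sqrt{1+u^2})^2\ge4u$. The last factor is therefore at most $e^{m^2}$, and
$$
\|\Pi V_1\|^2\le\exp\big[-m^2(2u-10\operatorname{arsinh}u-1)\big].
$$
Finally, $10\operatorname{arsinh}u+1\le u$ for $u\ge50$. Indeed, $\operatorname{arsinh}50<4.61$, and the left side has slope less than one on this range. So for $t\ge100m$ the bound is at most $e^{-m^2u}=e^{-mt/2}$. ∎

**Corollary 1 (Extensive dephasing rate).** Let $\rho$ be any state of the chain and an ancilla. Let $\rho_{10}(t)$ be the block $\langle1|(e^{t\mathcal L_m}\otimes\mathrm{id})(\rho)|0\rangle$ with respect to the probe. For $t\ge100m$,
$$
\|\rho_{10}(t)\|_1\le e^{-mt/4}\|\rho_{10}(0)\|_1 .
$$

*Proof.* Since $\Pi V_0=V_0$, we have $\rho_{10}(t)=\operatorname{tr}_E[\Pi V_1\rho_{10}(0)V_0^\dagger]$, where $E$ is the environment. Apply Theorem 1. ∎

**Remark 1 (An exact signal).** Let $\Omega$ be a detector state with $\nu=0$. It is annihilated by $G_0$ and by every jump, and it is a lowest-weight vector of spin $m^2/2$. If the detector starts in $\Omega$, the coherence of the probe is multiplied by
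$$
\langle\Omega|e^{tG_1}|\Omega\rangle=\big[(1+t/2m)\,e^{-t/2m}\big]^{m^2}.
$$
This tends to $e^{-t^2/8}$ as $m\to\infty$, recovering the Gaussian return amplitude of a domain wall [13].

## Appendix C: Lower bounds

For a Lindbladian $\mathcal L$ that acts on a probe and other qubits, define
$$
\mathcal L^{h,a}(\rho)=\mathcal L(\rho)-ih[Z_0,\rho]+a(Z_0\rho Z_0-\rho).
$$
To *distinguish* two Lindbladians means to name the correct one with probability at least $2/3$ in both cases.

**Theorem 2.** The following hold in the model of Definition 1.

1. *(Chains.)* Let $t_0\ge100m$. Distinguishing $\mathcal L_m$ from $\mathcal L_m^{0,1}$, or from $\mathcal L_m^{1,0}$, requires $N\ge e^{mt_0/2}/36$. These Lindbladians have degree at most $16$.
2. *(Accuracy.)* Let $t_0\ge100m$ and $\varepsilon\le1/6$. Estimating $a\in[\frac12,1]$ in $\mathcal L_m^{0,a}$ to accuracy $\varepsilon$ requires $N\ge e^{mt_0/2}/(162\varepsilon^2)$.
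3. *(General degree.)* There is an absolute constant $c>0$ with the following property. For $M\ge13$, $\mathfrak d\ge16$ and $t_0>0$, there is a Lindbladian $\mathcal L$ on at most $M$ qubits such that distinguishing $\mathcal L$ from $\mathcal L^{0,1}$ requires
$$
N\ge\tfrac1{36}\exp\big(c\,t_0\min\{M,\mathfrak d(1+t_0)\}\big).
$$
Both are $M$-sparse, have degree at most $\mathfrak d$, and have nonzero coefficients of modulus at least $1/M$. Their dissipator structures differ.

### 1. From jump records to query bounds

We track the overlap of two purified protocols, using the freedom to choose Stinespring isometries. This is a standard method [18], applied to Lindbladian learning in Ref. [5].

**Lemma 2.** Suppose the Hamiltonian and the jump operators of $\mathcal L$ commute with $Z_0$. Suppose also that for each $t\ge t_0$, the channel $e^{t\mathcal L}$ has a Stinespring isometry $\sum_b|b\rangle\langle b|\otimes V_b$ and an environment projector $\Pi$ with
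$$
\Pi V_0=V_0,\qquad\|\Pi V_1\|^2\le p .
$$
Then distinguishing $\mathcal L$ from $\mathcal L^{0,1}$, or from $\mathcal L^{1,0}$, requires $N\ge1/(36p)$. For distinct $a,a'\ge\frac12$, distinguishing $\mathcal L^{0,a}$ from $\mathcal L^{0,a'}$ requires $N\ge1/(18(a-a')^2p)$.

*Proof.* The added terms commute with $\mathcal L$. Their only effect is to multiply the block $\rho_{10}$ by $\zeta=e^{(2ih-2a)t}$, and the block $\rho_{01}$ by $\bar\zeta$.

Add one qubit to the environment. Put $|v_\zeta\rangle=\zeta|0\rangle+\sqrt{1-|\zeta|^2}\,|1\rangle$ and define
$$
W_\zeta=|0\rangle\langle0|\otimes V_0\otimes|0\rangle+|1\rangle\langle1|\otimes\Big[(I-\Pi)V_1\otimes|0\rangle+\Pi V_1\otimes|v_\zeta\rangle\Big].
$$
Trace out the environment. The diagonal blocks agree with those of $e^{t\mathcal L}$, because cross terms between $\Pi$ and $I-\Pi$ vanish. Since $\Pi V_0=V_0$, the block $\rho_{10}$ acquires the factor $\langle0|v_\zeta\rangle=\zeta$. Thus $W_\zeta$ is a Stinespring isometry for $e^{t\mathcal L^{h,a}}$. Moreover,
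$$
I-W_\zeta^\dagger W_{\zeta'}=\big(1-\langle v_\zeta|v_{\zeta'}\rangle\big)\,|1\rangle\langle1|\otimes V_1^\dagger\Pi V_1 . \tag{C1}
$$

For a given pair of hypotheses, let $\beta$ bound $|1-\langle v_\zeta|v_{\zeta'}\rangle|$ over all $t\ge t_0$. Purify the protocol, keeping every environment and recording outcomes coherently. A query is then a direct sum of the isometries above, over the times selected by the recorded outcomes.

The overlap of the two global states starts at one. Known operations preserve it, and by Eq. (C1) each query changes it by at most $\beta p$. Success requires a final trace distance of at least $1/3$, and hence an overlap of modulus at most $\sqrt8/3<1-1/18$. Therefore $N\ge1/(18\beta p)$.

We can always take $\beta=2$, which gives the first claim. For the second, let $\vartheta(a)=\arccos e^{-2at}$. For $a\ge\frac12$,
$$
\vartheta'(a)^2=\frac{4t^2}{e^{4at}-1}\le\frac1{2a^2}\le2 .
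$$
Hence $1-\cos(\vartheta(a)-\vartheta(a'))\le(a-a')^2$, and we can take $\beta=(a-a')^2$. ∎

### 2. Proof of Theorem 2

**Parts 1 and 2.** By Theorem 1, Lemma 2 applies with $p=e^{-mt_0/2}$. This gives the query bound in part 1. An $\varepsilon$-accurate estimate distinguishes $a=\frac12$ from $a'=\frac12+3\varepsilon$, which gives part 2.

It remains to check the degree. A central hopping component meets at most three other central components, four components on adjacent bonds, eight dissipative components and the added probe term. This totals $16$. Any other hopping component has at most $1+4+2+8=15$ neighbours. A dissipative component of $\mathcal L_m$ has at most $3+4+2=9$, and the probe term has $2$.

**Part 3, for $t_0\ge100$.** Attach $q$ copies of the detector to the same probe, where
$$
q=\min\Big\{\Big\lfloor\frac{\mathfrak d-14}2\Big\rfloor,\Big\lfloor\frac{M-1}{12}\Big\rfloor\Big\},\qquad m=\min\Big\{\Big\lfloor\frac{t_0}{100}\Big\rfloor,\Big\lfloor\frac{M-1}{12q}\Big\rfloor\Big\}.
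$$
Both numbers are at least one. There are $4mq+1\le M$ qubits and at most $12mq+1\le M$ components. Nonzero coefficients have modulus at least $1/(8m)\ge1/M$. Each copy has two components that act on the probe, so the degree is at most $14+2q\le\mathfrak d$.

Given the state of the probe, the copies evolve independently. Lemma 2 therefore applies to $V_b^{\otimes q}$ and $\Pi^{\otimes q}$, with $p=e^{-qmt_0/2}$. If either minimum is attained by its second entry, then $qm\ge(M-1)/24$. Otherwise $qm=\Omega(\mathfrak dt_0)$. The claim follows in both cases.

**Part 3, for $t_0<100$.** Take no Hamiltonian and the jump operators $(I-Z_0)X_j$ for $j=1,\dots,q$, where
$$
q=\min\{\lfloor(\mathfrak d-1)/3\rfloor,\lfloor(M-1)/4\rfloor\}.
$$
Including the probe term, there are at most $4q+1$ components, all of modulus one, and the degree is at most $3q+1$. There are no jumps when the probe is in $|0\rangle$. When it is in $|1\rangle$, jumps occur at the constant total rate $4q$. With $\Pi$ the projector onto the empty record, Lemma 2 applies with $p=e^{-4qt_0}$. Since $1+t_0<101$, this proves the claim. ∎

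Result 1 is part 1 with $m=\lfloor t_0/100\rfloor\ge t_0/200$.

**Remark 2 (Amplitude damping suffices).** Conjugate $\mathcal L_m$ by a CNOT from each site $x$ to its outer link $\bar x$, and then by $X_x$ on each site $x<0$. Every jump operator becomes $\sqrt{\gamma_x}\,\sigma_x^-$. Every Hamiltonian string stays within five adjacent qubits, and $Z_0$ is unchanged. The bound for $\mathcal L_m$ versus $\mathcal L_m^{1,0}$ therefore also holds for a finite-range Hamiltonian whose only noise is single-qubit amplitude damping.

## Appendix D: Upper bounds

For Pauli strings $O$ and $Q$, put $f_{O,Q}(t)=2^{-n}\operatorname{tr}[O\,e^{t\mathcal L}(Q)]$. This function is real. By Hölder's inequality and trace-norm contractivity,
$$
|f^{(r)}_{O,Q}(t)|\le\|(\mathcal L^\dagger)^r(O)\|\qquad(t\ge0). \tag{D1}
$$

We use the following known results.

- **Shadow process tomography** [1]. Any $K$ values $f_{O,Q}(t)$ at one time $t$, with $O$ and $Q$ of bounded weight, can be estimated to accuracy $\varepsilon_s$ with failure probability $\delta$ from $O(\varepsilon_s^{-2}\log(K/\delta))$ product Pauli experiments.
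- **Local inversion** [2, 3]. Write $\mathcal L^\dagger(O)=\sum_{u,v}\xi_{uv}P_vOP_u$, with $P_0=I$. Then $a_{ij}=\xi_{ij}$ and $h_i=\operatorname{Im}\xi_{0i}$. For $P_u,P_v$ supported in a set $T$, let $\xi^{(T)}_{uv}$ be the sum of the coefficients of all pairs $(P_uR,P_vR)$, where $R$ ranges over Pauli strings supported outside $T$. Then $\xi^{(T)}_{uv}$ is a known linear combination of the derivatives $f'_{O,Q}(0)$ with $O,Q$ supported in $T$. The moduli of the weights sum to one.
- **Population recovery** [19]. All Pauli error rates $\chi_{ii}$ of an $n$-qubit channel can be estimated to accuracy $\varepsilon_s$ with failure probability $\delta$ from $O(\varepsilon_s^{-2}\log\frac n{\varepsilon_s\delta})$ product Pauli experiments.

### 1. Extrapolation to short times

**Lemma 3.** Let $f:[0,\infty)\to\mathbb R$ satisfy $\sup|f^{(r)}|\le\Lambda^r$ for an integer $r\ge\max\{1,8\Lambda t_0\}$. There are weights $\lambda_0,\dots,\lambda_{r-1}$, depending only on $r$, such that $\sum_j|\lambda_j|\le8^r$ and, for all $s\ge0$,
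$$
\Big|f(s)-\sum_{j=0}^{r-1}\lambda_j\,f\big(s+t_0(1+j/r)\big)\Big|\le2^{-r}.
$$

*Proof.* Evaluate at $s$ the Lagrange interpolant through the $r$ nodes. The remainder is at most
$$
\frac{\Lambda^r}{r!}\prod_{j=0}^{r-1}\frac{t_0(r+j)}r=\binom{2r-1}r\Big(\frac{\Lambda t_0}r\Big)^r\le4^r\,8^{-r}.
$$
The weights satisfy
$$
|\lambda_j|=\frac{\prod_{i\ne j}(r+i)}{j!\,(r-1-j)!}\le\binom{2r-1}r\binom{r-1}j,
$$
so their moduli sum to at most $8^r$. ∎

### 2. Derivative bounds on the chain

**Definition 2 (The family $\mathfrak F_n$).** Let $n=4m+1$ with $m\geq1$. The family $\mathfrak F_n$ consists of the Lindbladians of the form (1) whose components are among the following:

- the Hamiltonian strings $X_{k-1/2}Z_kX_{k+1/2}$ and $Y_{k-1/2}Z_kY_{k+1/2}$ for $|k|<m$;
- the Hamiltonian strings $X_{-1/2}X_{1/2}$, $Y_{-1/2}Y_{1/2}$ and $Z_0$;
- for each site $x$, the four dissipative pairs from $\{X_xX_{\bar x},\,Y_xX_{\bar x}\}$;
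- the dissipative pair $(Z_0,Z_0)$.

There are $12m+2\le3n$ such components, and each qubit lies in the support of at most $10$ of them.

The family contains $\mathcal L_{m'}^{0,a}$ for every $m'\le m$ and $0\le a\le1$, with the outer qubits idle. For $t_0\geq100$, the choice $m'=\min\{m,\lfloor t_0/100\rfloor\}$ satisfies $m'\ge\min\{n,t_0\}/200$. Part 2 of Theorem 2 then gives the lower bound in Result 2.

**Lemma 4 (Square-root growth).** Let $\mathcal L\in\mathfrak F_n$, and let $O$ be a Pauli string supported in a set $T$ of at most seven consecutive qubits. For all $r\ge1$,
$$
\|(\mathcal L^\dagger)^r(O)\|\le\Lambda_r^{\,r},\qquad\Lambda_r=\min\{520\sqrt r,\ 6n\}.
$$

*Proof.* Expand $(\mathcal L^\dagger)^r(O)$ into sequences of $r$ components. A Hamiltonian component maps a Pauli string $P$ to a multiple of $P_iP$. A dissipative component maps it to a multiple of $P_jP_iP$. The multiple has modulus at most $2$, and it vanishes if $P$ commutes with all strings of the component. Since there are at most $3n$ components, the bound $(6n)^r$ follows.

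**Form of the summands.** Call $w_{x,1}$ and $w_{x,2}$, for a site $x$, *site Majoranas*. Up to phases, the following hold.

- Each hopping string is a product of two site Majoranas on neighbouring sites, possibly multiplied by $Z_0$.
- The two dissipative strings at site $x$ are $g_xw_{x,1}$ and $g_xw_{x,2}$. Their pairwise products are $I$ and $w_{x,1}w_{x,2}$.

Hence each nonzero summand after $\ell$ steps is proportional to
$$
Z_0^{\,e}\Big(\prod_{w\in U}w\Big)O,
$$
where $e\in\{0,1\}$ and $U$ is a set of site Majoranas. Initially $U$ is empty, and each step toggles at most two of its elements. The operators $g_x$ never enter $U$.

**A potential.** Let $B=T\cup\{0\}$, and let $\Phi(U)$ be the sum over $w\in U$ of the distance from the site of $w$ to $B$. Call a component *near* if its support meets $B$, and *far* otherwise.

There are at most $80$ near components. The Majoranas that they toggle lie within distance $1$ of $B$, so a near step raises $\Phi$ by at most $2$.

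A string of a far component commutes with $O$ and $Z_0$, and it is a product of two Majoranas. It therefore anticommutes with the summand only if exactly one of these two lies in $U$. There are two cases.

- A far hopping component acts nontrivially only by moving one element of $U$ to a neighbouring site. This raises $\Phi$ by at most $1$.
- A far dissipative component at site $x$ acts nontrivially only if $U$ contains $w_{x,1}$ or $w_{x,2}$. It toggles both or neither, so it does not raise $\Phi$.

In both cases, the support of the component contains the site of an element of $U$. Thus $\Phi\le2\ell$ after $\ell$ steps, and at most $80+10|U|$ components can act at the next step.

**Exclusion.** For $D>0$, at most $2D+4$ sites are at distance less than $D$ from $T$, and at most $2D+1$ are at distance less than $D$ from the probe. Each site carries two Majoranas. Every other element of $U$ contributes at least $D$ to $\Phi$. Hence
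$$
|U|\le8D+10+2\ell/D .
$$
For $\ell\geq1$, the choice $D=\sqrt\ell/2$ gives $|U|\le10+8\sqrt\ell$. This also holds for $\ell=0$. So at each of the $r$ steps, a summand has at most $180+80\sqrt r\le260\sqrt r$ nonzero descendants. Including the factor $2$ per step gives $(520\sqrt r)^r$. ∎

### 3. Learning the chain

**Theorem 3.** Let $t_0\ge1$ and $\varepsilon\le1/2$. Problem 1 on $\mathfrak F_n$ can be solved with at most
$$
e^{Ct_0\min\{n,t_0\}}\,\varepsilon^{-C}\log n
$$
nonadaptive product Pauli experiments, where $C$ is an absolute constant.

*Proof.* **Reduction to derivatives.** Fix a component. Take a block of three adjacent qubits that contains its support, and extend it by two qubits on each side, within the chain. Call the result $T$. Any component that overlaps the target is supported in $T$. So no pair with $R\ne I$ contributes to the target's coefficient $\xi^{(T)}_{uv}$, and $\xi^{(T)}_{uv}=\xi_{uv}$. By local inversion, it suffices to estimate $O(n)$ derivatives $f'_{O,Q}(0)$ to accuracy $\varepsilon$, each with $O$ and $Q$ supported on at most seven consecutive qubits.

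**Reduction to late times.** By Eq. (D1) and Lemma 4, $|f''_{O,Q}|\le C_0:=2\cdot520^2$. Set $s=\varepsilon/C_0$. The difference quotient on $[0,s]$ then has bias at most $\varepsilon/2$. Since $f_{O,Q}(0)$ is known, it suffices to estimate $f_{O,Q}(s)$ to accuracy $\varepsilon_s=\varepsilon s/2$. Choose
$$
r=\big\lceil\min\{4160^2\,t_0^2,\ 48\,nt_0\}\big\rceil+\big\lceil\log_2(2/\varepsilon_s)\big\rceil .
$$
Then $r\ge8\Lambda_rt_0$ and $2^{-r}\le\varepsilon_s/2$. By Lemma 3, it suffices to estimate $f_{O,Q}$ to accuracy $8^{-r}\varepsilon_s/2$ at $r$ times, all of which are at least $t_0$.

**Query count.** Apply shadow process tomography at each of these times, with failure probability $1/(3r)$. The total number of experiments is $O(r\,64^r\varepsilon_s^{-2}\log(nr))$, which has the stated form. ∎

### 4. Learning sparse Lindbladians

**Theorem 4.** Let $\mathcal L$ be $M$-sparse with nonzero coefficients of modulus at least $\eta$, where $M$ and $\eta$ are known. For every $t_0>0$, Problem 1 can be solved with
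$$
e^{O(Mt_0)}\,\mathrm{poly}(M,1/\eta,1/\varepsilon,\log n)
$$
product Pauli experiments.

*Proof.* We run the structure-learning and coefficient-learning algorithms of Ref. [3], with degree bound $M$. They access the dynamics only through $\mathrm{poly}(M,1/\eta,1/\varepsilon)$ requests. Each request asks either for all Pauli error rates $\chi_{ii}(s)$ of $e^{s\mathcal L}$ at some time $s$, or for one value $f_{O,Q}(s)$. Ref. [3] proves that the output is $\varepsilon$-accurate whenever all requests are answered to a prescribed accuracy $\varepsilon_s\ge1/\mathrm{poly}(M,1/\eta,1/\varepsilon)$. It also proves that the $r$-th derivatives of both kinds of function are bounded by $(2M)^r$ on $[0,\infty)$.

Answer each request using Lemma 3, with $\Lambda=2M$ and
$$
r=\lceil16Mt_0\rceil+\lceil\log_2(2/\varepsilon_s)\rceil .
$$
The values at the $r$ late times are needed to accuracy $8^{-r}\varepsilon_s/2$. Population recovery supplies the error rates. To estimate $f_{O,Q}$, prepare a uniformly random product eigenstate of $Q$, evolve it, measure $O$, and multiply the outcome by the input eigenvalue. This is an unbiased estimator with values $\pm1$. Hoeffding's inequality and a union bound over all requests and times give the stated count. ∎

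Taking $\varepsilon=\eta/3$ in Theorem 4 recovers the structure exactly. Together with part 3 of Theorem 2, this proves Result 3.
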